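\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bts}{\boldsymbol{\theta}^{\ast}}
\newcommand{\bth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bopt}{\widehat{\beta}_{\mathrm{opt}}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ton}{\xrightarrow[n\to\infty]{}}

\title{Checking the Cumulative Exposure Model on Dense Inspection Grids: A Sharp Threshold for the Weighted Chi-Square Approximation and Calibration after Data-Driven Tuning}
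\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martín (2026) showed that cumulative chi-squared statistics for an interval-monitored step-stress test, fitted by minimum density power divergence, have a weighted chi-square limit when the inspection grid and the tuning parameter $\beta$ are fixed. We remove both restrictions for the exponential cumulative exposure model. Under mild conditions on the spread of the inspection times, the approximation and its plug-in calibration are valid, under the null hypothesis and under contiguous alternatives, whenever an explicit index $\kappa_\beta$ of the grid is $o(\sqrt n)$, where $n$ is the number of devices. For maximum likelihood, and for every $\beta$ on evenly spaced grids, the number $L$ of inspections is unrestricted. For irregular grids it suffices that $L=o(n^{1/(2\beta)})$, and this threshold is sharp: beyond it a nominal $5\%$ test can have size above $16\%$. We also give an error bound $C\kappa_\beta/\sqrt n$ with $C$ free of $L$. Finally, we answer the question, left open in that paper, of the size of the test when $\beta$ is chosen by the iterated Warwick--Jones rule. On a fixed grid, treating the selected value as given can inflate the asymptotic size by a factor of $1.68$. We derive the limit law after selection and a calibration that restores the nominal size.
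\end{abstract}

\noindent\textit{Keywords:} accelerated life test; Berry--Esseen bound; density power divergence; goodness-of-fit; sparse multinomial data; tuning parameter selection.

\section{Introduction}

In a step-stress life test the load on the devices is increased at a planned time, and the cumulative exposure model (Nelson, 1980) converts the observed failures into statements about normal use. Under interval monitoring only the failure counts between $L$ inspections are recorded. Martín (2026) checks the model with weighted sums of squared cumulative residuals, after a fit by the minimum density power divergence estimator of Basu et al.\ (1998). The main result of that paper (Theorems 1 and 2 and Corollary 1) gives a weighted chi-square limit, central under the null hypothesis and noncentral under contiguous alternatives, and shows that estimated weights yield a test of asymptotic size $\alpha$.

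Two things are held fixed in that result. The first is the grid, so that every expected count tends to infinity. Frequent inspection produces small counts: the finest grid for the light bulbs in Martín (2026, Section 6) has $13$ cells for $64$ devices, and merging cells weakens the evidence against the model. The second is the tuning parameter $\beta$. In practice it is selected by the rule of Warwick and Jones (2005), iterated as in Basak, Basu and Jones (2021). Martín (2026, Remark 2) observes that the selected value stays random in the limit and leaves the size of the resulting test open.

For a fixed grid and maximum likelihood, the limit of quadratic cumulative statistics is due to Lockhart, Spinelli and Stephens (2007), and for ungrouped data it follows from Durbin (1973). Partitions that grow with $n$ have been studied by Drost (1989) for generalised chi-square tests, by Morales, Pardo and Vajda (2006) for minimum $\phi$-divergence estimators, and by Algeri and Khmaladze (2024) for divisible statistics and their partial sums. A density power divergence fit raises a different difficulty, because it weights each cell by the power $\beta$ of its probability. On a dense grid the survivors and any long interval dominate the criterion, its Hessian can become singular in the limit, and the implicit function argument for a fixed grid gives no uniform control. We know of no earlier result for this situation, or for the test with a selected $\beta$.

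We make four contributions. First, we extend the weighted chi-square approximation and its calibration to grids that vary with $n$, with no lower bound on the expected counts (Theorem 1 and Corollary 1). Second, we bound the error with a constant that does not depend on $L$ (Theorem 2). Third, we show that the resulting threshold $L=o(n^{1/(2\beta)})$ for irregular grids is sharp (Theorem 3 and Corollary 2), and that our condition on early inspections is necessary for Taguchi's statistic (Proposition 2). Fourth, we show that selecting $\beta$ can invalidate the plug-in test even on a fixed grid (Proposition 3), and we correct it (Theorem 4).

We work throughout with exponential lifetimes and two stress levels, the null model of Martín (2026). The inspection times are not random. The paper is theoretical and contains no simulations. All proofs are collected in the Appendix.

\section{Model and estimation}

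\subsection{Design and data}

A piecewise linear change of the time scale preserves the model below, so we let the stress change at time $1$ and the test end at time $2$. The inspection times are
\[
0=t_0<t_1<\cdots<t_m=1<\cdots<t_L=2,\qquad \Delta_j=t_j-t_{j-1}.
\]
Cell $j\le L$ is $(t_{j-1},t_j]$, and cell $L+1$ holds the survivors. The counts of $n$ independent devices are $\bs N\sim\mathcal M(n,\bs p)$. Put $\widehat{\bs p}=\bs N/n$ and $\widehat{\bs F}=\bs C\widehat{\bs p}$, where the $L\times(L+1)$ matrix $\bs C$ forms the first $L$ partial sums.

\subsection{The exponential cumulative exposure model}

With failure rates $\nu_1,\nu_2>0$ in the two stages, the lifetime distribution is
\[
F_{\bt}(t)=1-e^{-u(t;\bt)},\qquad u(t;\bt)=\nu_1\min(t,1)+\nu_2\max(t-1,0).
\]
A log-linear link places no restriction on two rates, and the tests do not depend on the parametrisation. We use the accumulated exposures $\theta_1=\nu_1$ and $\theta_2=\nu_1+\nu_2$, so that $\Theta=\{\bt:0<\theta_1<\theta_2\}$. Let $\bs\pi(\bt)$ be the vector of cell probabilities, $\bs J=\partial\bs\pi/\partial\bt^\top$, $\bs D=\operatorname{diag}(\bs\pi)$ and $\bs\Sigma=\bs D-\bs\pi\bs\pi^\top$.

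Fix a compact set $\mathcal K\subset\Theta$ and a number $\varrho>0$. The grid, the parameter $\bts$ and the vector $\bs d$ below may all depend on $n$. Call the grid \emph{$r$-spread} if $[\varrho,2]$ contains $r$ intervals, at distance at least $\varrho$ from one another, each holding at least $\varrho L$ inspection times.

\textbf{(B1)} $\bs p=\bs\pi(\bts)+\bs d/\sqrt n$, with $\bts\in\mathcal K$ and $\sum_jd_j^2/\pi_j(\bts)\le1/\varrho$.

\textbf{(B2)} The grid is $3$-spread.

The null hypothesis $H_0$ is the case $\bs d=\bs0$. Assumption (B2) is a uniform version of $L\ge3$, without which no degree of freedom remains after the fit. For small $\varrho$, any fixed grid with $L\ge r$ is $r$-spread, and so are all evenly spaced grids with $L\ge r$.

\subsection{The minimum density power divergence estimator}

For a fixed $\beta\ge0$, let $\bth_\beta$ be any measurable minimiser over $\Theta$ of
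\[
\mathcal H(\bt)=\sum_{j=1}^{L+1}b\big(\widehat p_j,\pi_j(\bt)\big),\qquad b(p,q)=\int_p^q(y-p)\,y^{\beta-1}\,dy .
\]
This is the density power divergence divided by $1+\beta$, and $\beta=0$ gives maximum likelihood. Define, as functions of $\bt$,
\[
\bs A_\beta=\bs J^\top\bs D^{\beta-1}\bs J,\qquad
\bs L_\beta=\bs A_\beta^{-1}\bs J^\top\bs D^{\beta-1},\qquad
\bs M_\beta=\bs I_{L+1}-\bs J\bs L_\beta .
\]
Let $\bs\eta=(\log\nu_1,\log\nu_2)^\top$, $\dot{\bs\eta}=\partial\bs\eta/\partial\bt^\top$ and $\bZ_{\bt}\sim\mathcal N_{L+1}(\bs0,\bs\Sigma(\bt))$. Then $v_\beta(\bt)=\E\|\dot{\bs\eta}\bs L_\beta\bZ_{\bt}\|^2$ is the total asymptotic variance of the estimated log-rates. From now on an omitted argument means $\bts$, and $c,C$ denote positive constants that depend only on $\beta$, $\mathcal K$, $\varrho$ and the weight function of Section 3.1.

The grid affects the estimator through the index
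\[
\kappa_\beta=\frac{\max_{j\le L}\Delta_j^{\beta}}{\sum_{j=m+1}^{L}\Delta_j^{1+\beta}},
\qquad\text{which satisfies}\qquad
1\le\kappa_\beta\le\big(L\max_j\Delta_j\big)^{\beta}\le L^\beta
\tag{1}
\]
by Jensen's inequality. Thus $\kappa_0=1$ on every grid, and $\kappa_\beta$ is bounded if the longest interval is at most a fixed multiple of the average.

\textbf{Proposition 1.} \emph{Assume (B1) and $\kappa_\beta\le\sqrt n$. Then $v_\beta\le C\kappa_\beta$, and with probability at least $1-C\kappa_\beta/\sqrt n$ the estimator exists and satisfies}
\[
\big\|\sqrt n(\bth_\beta-\bts)-\bs\xi_\beta\big\|\le\frac{\kappa_\beta}{\sqrt n}\,M_n\|\bs\xi_\beta\|,\qquad
\bs\xi_\beta=\bs L_\beta\sqrt n(\widehat{\bs p}-\bs\pi),
\]
\emph{where each moment of the random variable $M_n$ is bounded uniformly in $n$ and in the grid.}

The statement concerns the global minimiser, and it needs no lower bound on the cell probabilities or on the eigenvalues of $\bs A_\beta$.

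\section{Test statistics and their asymptotic distributions}

\subsection{The statistics}

Let $w:(0,1)\to(0,\infty)$ be continuously differentiable, with $Fw(F)$ and $Fw'(F)/w(F)$ bounded as $F\to0$. Let $\bs W(\bt)$ be diagonal with entries $w_i(\bt)=w(F_{\bt}(t_i))$. The statistic of Martín (2026) is
\[
T_{w,\beta}=n\sum_{i=1}^Lw_i(\bth_\beta)\big(\widehat F_i-F_{\bth_\beta}(t_i)\big)^2 .
\]
The weight $w(F)=1/(F(1-F))$ gives Taguchi's statistic $T^{\mathrm{CS}}$, and $w=1$ gives $T_1^{\mathrm C}$. If the estimator does not exist, we set $T_{w,\beta}=0$ and do not reject.

Put $Q_\beta(\by;\bt)=\|\bs W^{1/2}(\bt)\bs C\bs M_\beta(\bt)\by\|^2$, and let $G_{\bs d}$ be the distribution function of $Q_\beta(\bZ+\bs d;\bts)$. This is the law of $\sum_{j=1}^{L-2}\lambda_j(Z_j+\delta_j)^2$ in Theorem 2 of Martín (2026), computed for the grid in use. Its weights $\lambda_1\ge\lambda_2\ge\cdots$ are the nonzero eigenvalues of $\bs C\bs M_\beta\bs\Sigma\bs M_\beta^\top\bs C^\top\bs W$. As this law now changes with $n$, we study
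\[
\rho_n=\sup_y\big|\Prob(T_{w,\beta}\le y)-G_{\bs d}(y)\big| .
\]

\subsection{Asymptotic distribution under the null hypothesis and contiguous alternatives}

We need two further assumptions.

\textbf{(B3)} $\kappa_\beta/\sqrt n\to0$.

\textbf{(B4)} Either $w$ is bounded near $0$, or $L^{-1}\#\{i\ge1:nt_i\le K\}\to0$ for every $K>0$.

The second alternative in (B4) says that only a vanishing fraction of the inspections is made while the expected number of failures so far is bounded.

\textbf{Theorem 1.} \emph{Let $\beta\ge0$ and assume (B1)--(B4). Then $\rho_n\ton0$.}

A fixed grid with $L\ge3$ satisfies (B2)--(B4), which recovers Theorems 1 and 2 of Martín (2026) for this model and these weights. By (1), assumption (B3) holds in each of the following cases:
\begin{itemize}
\item $\beta=0$, with any grid;
\item $\max_j\Delta_j=O(1/L)$, with any $\beta$ and any growth of $L$;
\item $\beta>0$ and $L=o(n^{1/(2\beta)})$, with any interval lengths.
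\end{itemize}
In particular, almost all cells may be empty. The variance $v_\beta$ may also tend to infinity.

\subsection{Calibration}

Fix $\alpha\in(0,1)$. Let $q_{1-\alpha}$ be the $1-\alpha$ quantile of $G_{\bs0}$, and $\widehat q_{1-\alpha}$ the same quantile computed at $\bth_\beta$. Put
\[
\rho_n^{\mathrm{cal}}=\big|\Prob(T_{w,\beta}>\widehat q_{1-\alpha})-\{1-G_{\bs d}(q_{1-\alpha})\}\big| .
\]

\textbf{Corollary 1.} \emph{Under (B1)--(B4), $\rho_n^{\mathrm{cal}}\ton0$. In particular, the rejection probability under $H_0$ tends to $\alpha$.}

\subsection{Accuracy of the approximation}

\textbf{Theorem 2.} \emph{Assume (B1), that the grid is $8$-spread and that $v_\beta\le1/\varrho$. If $w$ is unbounded near $0$, assume also that $t_i\ge\varrho i/L$ for all $i$. Then, for all $n$ and $L$,}
\[
\rho_n\le C\,\frac{\kappa_\beta}{\sqrt n},\qquad\rho_n^{\mathrm{cal}}\le C_\alpha\,\frac{\kappa_\beta}{\sqrt n},
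\]
\emph{where $C_\alpha$ depends in addition on $\alpha$.}

\begin{remark}
A bound on $\kappa_\beta$ implies one on $v_\beta$. Hence, for every $\beta$, the errors in size and in local power are $O(n^{-1/2})$ uniformly over all evenly spaced grids with $L\ge8$. For $\beta=0$ the same holds over all grids that meet the spacing conditions of the theorem. The probabilistic input is the Hilbert space bound of Zalesskii, Sazonov and Ulyanov (1991).
\end{remark}

\section{Where the approximation fails}

The restriction on $L$ for irregular grids cannot be relaxed. Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

\textbf{Theorem 3.} \emph{Let $\beta>0$, fix $\bts$ with $\theta_1^\ast>1$, and let $L=L_n$ satisfy $\liminf L^\beta/\sqrt n>0$. For large $n$ there are grids with $L$ inspection times that satisfy the assumptions of Theorem 2 with a fixed $\varrho$ and for which, under $H_0$, $\liminf\rho_n>0$ and}
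\[
\liminf_{n\to\infty}\Prob(T_{w,\beta}>\widehat q_{1-\alpha})\ge\Phi\Big(-\max\Big\{\bar\gamma,\frac{\bar\gamma+z_{\alpha/2}}2\Big\}\Big).
\tag{2}
\]
\emph{The constant $\bar\gamma\in[0,\infty)$ does not depend on $\alpha$, and $\bar\gamma=0$ if $L^\beta/\sqrt n\to\infty$.}

For any $\bar\gamma$, the ratio of the right side of (2) to $\alpha$ tends to infinity as $\alpha\to0$. For $\bar\gamma=0$ the right side exceeds $0.16$ at $\alpha=0.05$ and $0.098$ at $\alpha=0.01$. The theorem also shows that $\kappa_\beta$ in Theorem 2 cannot be replaced by a function of $\kappa_\beta$ of smaller order.

\textbf{Corollary 2.} \emph{Let $\beta>0$ and $L_n\to\infty$, and let $H_0$ hold with a fixed $\bts$ such that $\theta_1^\ast>1$. Then $\rho_n\to0$ for every sequence of grids with $L_n$ inspection times that satisfies (B2), for some $\varrho$, and (B4), if and only if $L_n=o(n^{1/(2\beta)})$.}

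The grids of Theorem 3 consist of frequent inspections interrupted by one unmonitored window. The window is placed so that its probability is maximal at $\bts$. When it holds too few failures, the fit can follow only by moving the parameter a distance of order $n^{-1/4}$, as in models with singular information (Rotnitzky et al., 2000). The short cells oppose this move with total weight of order $L^{-\beta}$, which competes with the sampling error $n^{-1/2}$ of the window.

Assumption (B4) is also necessary.

\textbf{Proposition 2.} \emph{Assume (B1) with $\bs d=\bs0$ and (B2), and let $\kappa_\beta$ be bounded. For $T^{\mathrm{CS}}$, $\rho_n\to0$ if and only if (B4) holds.}

\section{The data-driven tuning parameter}

\subsection{The size of the plug-in test}

Let $\mathcal B$ be a finite set of tuning parameters, one of which is the initial pilot. Given vectors $\by_\beta$ and numbers $v_\beta$, replace the pilot $\beta_{\mathrm P}$ by a minimiser over $\mathcal B$ of
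\[
\|\by_\beta-\by_{\beta_{\mathrm P}}\|^2+v_\beta,
\tag{3}
\]
and repeat until the pilot is itself a minimiser. Each move lowers $v_{\beta_{\mathrm P}}$, so the iteration stops. With $\by_\beta=\sqrt n\,\bs\eta(\bth_\beta)$ and $v_\beta=v_\beta(\bth_\beta)$, its final value is the $\bopt$ of Martín (2026, Section 2.3), where $\mathcal B=\{0,0.1,\ldots,1\}$ and the initial pilot is $0.5$.

Let $G_\beta(\cdot;\bt)$ be the distribution function of $Q_\beta(\bZ_{\bt};\bt)$. The plug-in $p$-value is $\widehat\Pi_\beta=1-G_\beta(T_{w,\beta};\bth_\beta)$, and the test used in that paper rejects when $\widehat\Pi=\widehat\Pi_{\bopt}<\alpha$.

\textbf{Proposition 3.} \emph{Let $0\in\mathcal B$, let the initial pilot be positive, and let $\alpha\le2\Phi(-1)$. For every $\bts\in\Theta$ and $\epsilon>0$ there is a grid, not depending on $n$, such that under $H_0$}
\[
\liminf_{n\to\infty}\Prob(\widehat\Pi<\alpha)\ge2\Phi(1)\,\alpha-\epsilon .
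\]

Since $2\Phi(1)>1.68$, a nominal level of $0.05$ can correspond to a size of $0.084$. The effect depends on the design; it is not visible in the design simulated by Martín (2026, Table 4).

\subsection{Calibration after selection}

For $\by\in\mathbb R^{L+1}$ put $\Pi_\beta(\by;\bt)=1-G_\beta(Q_\beta(\by;\bt);\bt)$. Let $\Pi(\by;\bt)$ be its value at the $\beta$ selected by (3) from $\by_\beta=\dot{\bs\eta}(\bt)\bs L_\beta(\bt)\by$ and $v_\beta(\bt)$. Denote by $\Upsilon_{\bt}$ the distribution function of $\Pi(\bZ_{\bt};\bt)$, and by $\Upsilon_{\bt}^{\min}$ that of $\min_{\beta\in\mathcal B}\Pi_\beta(\bZ_{\bt};\bt)$. Both can be evaluated from Gaussian draws, without refitting the model.

\textbf{Theorem 4.} \emph{Assume (B1), (B2) and (B4), and let $\kappa_\beta$ be bounded for each $\beta\in\mathcal B$.}

\emph{(i) If $|v_\beta(\bts)-v_{\beta'}(\bts)|\ge\varrho$ for all distinct $\beta,\beta'\in\mathcal B$, then}
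\[
\sup_y\big|\Prob(\widehat\Pi\le y)-\Prob\{\Pi(\bZ+\bs d;\bts)\le y\}\big|\ton0,
\]
\emph{and, under $H_0$, $\Prob\{\Upsilon_{\bth_0}(\widehat\Pi)\le\alpha\}\ton\alpha$.}

\emph{(ii) Without that condition, every data-dependent $\widetilde\beta\in\mathcal B$ satisfies, under $H_0$,}
\[
\limsup_{n\to\infty}\Prob\{\Upsilon^{\min}_{\bth_0}(\widehat\Pi_{\widetilde\beta})\le\alpha\}\le\alpha,
\]
\emph{with equality when $\widetilde\beta$ minimises $\widehat\Pi_\beta$.}

\begin{remark}
For a fixed parameter and a fixed grid with $L\ge3$, part (i) asks only that the numbers $v_\beta(\bts)$ be distinct. Their differences are real-analytic in $\bt$, so if this holds at one parameter value it holds at almost all. The correction in (i) is an instance of prepivoting (Beran, 1988). Part (ii) follows the simultaneous approach to selection of Berk et al.\ (2013).
\end{remark}

\section{Conclusions}

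Cumulative chi-squared tests do not need large expected counts. On evenly spaced grids their calibration is accurate to order $n^{-1/2}$ however many inspections are made. With $\beta>0$, very unequal intervals can destroy it, and the index $\kappa_\beta$, which can be computed before the experiment, provides a safeguard. A selected tuning parameter must be allowed for in the calibration, and Theorem 4 shows how.

Three questions remain. The threshold is shown to be sharp when $\theta_1^\ast>1$, and more inspections may be allowed for smaller exposures. We do not claim that $n^{-1/2}$ is the exact order of the error under $H_0$ on regular grids. Weibull lifetimes have unbounded scores near the origin and would need further arguments.

\section*{References}
\begingroup\small\setlength{\parskip}{3pt}
\newcommand{\rf}{\par\noindent\hangindent=1.5em\hangafter=1 }

\rf Algeri, S. and Khmaladze, E. V. (2024). On the statistical analysis of grouped data: when Pearson $\chi^2$ and other divisible statistics are not goodness-of-fit tests. arXiv:2406.09195.

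\rf Basak, S., Basu, A. and Jones, M. C. (2021). On the `optimal' density power divergence tuning parameter. \emph{Journal of Applied Statistics}, 48(3), 536--556.

\rf Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85(3), 549--559.

\rf Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{Journal of the American Statistical Association}, 83(403), 687--697.

\rf Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{The Annals of Statistics}, 41(2), 802--837.

\rf Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13(2), 581--599.

\rf Drost, F. C. (1989). Generalized chi-square goodness-of-fit tests for location-scale models when the number of classes tends to infinity. \emph{The Annals of Statistics}, 17(3), 1285--1300.

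\rf Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{The Annals of Statistics}, 1(2), 279--290.

\rf Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli}, 25(4A), 2538--2563.

\rf Lockhart, R. A., Spinelli, J. J. and Stephens, M. A. (2007). Cramér--von Mises statistics for discrete distributions with unknown parameters. \emph{The Canadian Journal of Statistics}, 35(1), 125--133.

\rf Martín, N. (2026). Checking the cumulative exposure model: cumulative chi-squared goodness-of-fit tests for interval-monitored step-stress life tests. arXiv:2611.29374.

\rf Morales, D., Pardo, L. and Vajda, I. (2006). On efficient estimation in continuous models based on finitely quantized observations. \emph{Communications in Statistics -- Theory and Methods}, 35. doi:10.1080/03610920600683705.

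\rf Nelson, W. (1980). Accelerated life testing: step-stress models and data analyses. \emph{IEEE Transactions on Reliability}, R-29(2), 103--108.

\rf Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability}, 22(4), 1679--1706.

\rf Prékopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

\rf Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6(2), 243--284.

\rf Warwick, J. and Jones, M. C. (2005). Choosing a robustness tuning parameter. \emph{Journal of Statistical Computation and Simulation}, 75(7), 581--588.

\rf Zalesskii, B. A., Sazonov, V. V. and Ulyanov, V. V. (1991). A precise estimate of the rate of convergence in the central limit theorem in Hilbert space. \emph{Mathematics of the USSR-Sbornik}, 68(2), 453--482.
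\par\endgroup

\section*{Appendix: proofs}

\emph{Notation and preliminary bounds.} We drop the subscript $\beta$ where possible and write $\bx=\bt-\bts$ and $\bz=\widehat{\bs p}-\bs\pi$. Functions of the cell $j$ are regarded as random variables, and $\E_0$ denotes expectation when $\bs p=\bs\pi$. Under (B1) the likelihood ratio of the sample has second moment at most $(1+1/(n\varrho))^n\le e^{1/\varrho}$, so every statistic $R$ satisfies
\[
\E|R|\le C(\E_0R^2)^{1/2}.
\tag{A.1}
\]
Let $c_0$ be half the distance from $\mathcal K$ to the boundary of $\Theta$. Put $\mathcal U=\{\bt:\|\bx\|\le c_0\}$ and $\mathcal U'=\{\bt\in\Theta:|x_2|\le c_0\}$. Both sets are bounded and convex. For a cell $j\le L$ in stage $i$,
\[
\pi_j(\bt)=\nu_i\Delta_je^{\ell_j(\bt)},\qquad
\ell_j(\bt)=\log\Big(\Delta_j^{-1}\int_{t_{j-1}}^{t_j}e^{-u(t;\bt)}dt\Big).
\]
The exposure $u$ is linear in $\bt$ with bounded coefficients, and $\partial_1u=\min(t,2-t)$. Hence $\ell_j$ is defined on $\mathbb R^2$, $\partial_1\ell_j\le0$, and $\ell_j$ and each of its derivatives are bounded on bounded sets, uniformly in the cell.

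It follows that on $\mathcal U$ we have $\pi_j(\bt)\asymp\Delta_j$, and that the scores $\bs s_j=\nabla\log\pi_j$ and their derivatives are bounded. Moreover $s_{j1}\le-c$ for $m<j\le L$, and $\bs s_{L+1}=(0,-1)^\top$. Also, $F_{\bt}(t_i)\asymp t_i$, its derivatives are $O(t_i)$, $w_i\le C/t_i$ and $w_i(\bt)/w_i=1+O(\|\bx\|)$.

Put $h=\max_j\Delta_j^\beta\le1$, $g=A_{11}=\sum_{j\le L}\pi_j^{1+\beta}s_{j1}^2$ and $k=h/g$. The bounds above and the Cauchy--Schwarz inequality give
\[
c\le k\le C\kappa,\qquad\sum_{j\le L}\pi_j^{1+\beta}\le Ch,\qquad\sum_{j\le L}\pi_j^{1+\beta}|s_{j1}|\le Ch/\sqrt k .
\tag{A.2}
\]
We rescale $\bs A$ by $\bs P_1=\operatorname{diag}(\sqrt k,1)$ and $\bs P_2=\operatorname{diag}(\sqrt k/h,1)$. By (A.2), $\bar{\bs A}=\bs P_2\bs A\bs P_1$ has bounded entries. By the Cauchy--Schwarz inequality over $j\le L$, $\det\bar{\bs A}=A_{22}-A_{12}^2/g\ge\pi_{L+1}^{1+\beta}$. Thus $\|\bar{\bs A}^{-1}\|\le C$.

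With $\bs e_j$ the $j$th unit vector, the influence function of the estimator is
\[
\bs\psi(j)=\bs L_\beta(\bs e_j-\bs\pi)=\bs P_1\bar{\bs A}^{-1}\bs f(j),\qquad
\bs f(j)=\bs P_2\Big(\pi_j^\beta\bs s_j-\sum_i\pi_i^{1+\beta}\bs s_i\Big).
\]
Since $\sum_j\pi_j^{1+2\beta}s_{j1}^2\le Chg$, we obtain, with $V=1+\E_0\|\bs\psi\|^2\asymp1+v_\beta$,
\[
\E_0\|\bs f\|^2\le C,\quad\|\bs f\|\le C\sqrt k,\quad\|\bs\psi\|\le Ck,\quad\E_0\psi_2^2\le C,\quad V\le Ck .
\tag{A.3}
\]
Let $\phi_j=\pi_j^\beta/\beta$ for $\beta>0$ and $\phi_j=\log\pi_j$ for $\beta=0$. Put $\Lambda(\bt)=\sum_{j\le L}z_j\{\phi_j(\bt)-\phi_j(\bts)\}$. All sampling errors will be measured by
\[
\ve=\frac1{\sqrt n}+\|\bz\|+\Big\|\sum_jz_j\bs f(j)\Big\|+\frac{\|\bs L_\beta\bz\|}{\sqrt V}
+\frac1h\sup_{\mathcal U}\big(\|\nabla\Lambda\|+\|\nabla^2\Lambda\|\big)+\frac1h\sup_{\mathcal U'}|\Lambda|,
\]
where the last term is omitted for $\beta=0$. Note that $\ve-n^{-1/2}$ is a seminorm of $\bz=n^{-1}\sum_{l\le n}(\bs e_{j_l}-\bs\pi)$, where $j_l$ is the cell of device $l$.

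\textbf{Lemma 1.} \emph{Under (B1) and $\kappa\le\sqrt n$, $\E(\sqrt n\,\ve)^q\le C_q$ for every $q\ge2$. The same holds if the sum defining $\bz$ is restricted to a given subset of the devices.}

\emph{Proof.} By (A.1) we may take $\bs d=\bs0$. We bound the suprema by norms in the Sobolev space $H^4$, which embeds in $C^2$ on a disc or a square. For $\beta=0$ we use the norm of $\Lambda$ in $H^4(\mathcal U)$. For $\beta>0$ the factor $\nu_i^\beta$ is common to the cells of stage $i$, and it is bounded on $\mathcal U'$ and smooth on $\mathcal U$. So the last two terms of $\ve$ are at most
\[
C\sum_{i=1}^2\Big\|\sum_{j\text{ in stage }i}z_j\,h^{-1}\Delta_j^\beta e^{\beta\ell_j}\Big\|_{H^4},
\]
on a fixed square containing $\mathcal U'$. Each random term of $\ve$ is now bounded by norms of averages of independent centred vectors in a Hilbert space. By (A.3) these vectors have second moment at most $C$ and norm at most $C\kappa\le C\sqrt n$. The claim follows from Rosenthal's inequality for such vectors (Pinelis, 1994),
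\[
\E\Big\|\sum_l\bs\chi_l\Big\|^q\le C_q\Big\{\Big(\sum_l\E\|\bs\chi_l\|^2\Big)^{q/2}+\sum_l\E\|\bs\chi_l\|^q\Big\}.\qquad\square
\]

\emph{Proof of Proposition 1.} We show that on the event $\kappa\ve\le c$, with $c$ small, a minimiser exists and every minimiser satisfies
\[
\sqrt k\|\bx\|\le C\kappa\ve,\qquad\|\bx-\bs L_\beta\bz\|\le C\kappa\ve\|\bx\|,\qquad\|\bx\|\le2\|\bs L_\beta\bz\|\le2\sqrt V\ve .
\tag{A.4}
\]
The proposition then follows from (A.3), Lemma 1 and Markov's inequality, with $M_n=C\sqrt n\,\ve$.

We first localise the minimisers. From the integral defining $b$, we have $b(p,q)\ge c\max(p,q)^{\beta-1}(p-q)^2$ and
\[
b(\widehat p_j,\pi_j(\bt))-b(\widehat p_j,\pi_j)=b(\pi_j,\pi_j(\bt))-z_j\{\phi_j(\bt)-\phi_j(\bts)\}.
\]
Let $\beta>0$. Since $\sum_j|z_j|\le2$, Hölder's inequality gives $\sum_j|z_j|q_j^\beta\le2\|\bz\|^{\min(\beta,1)}$ for every probability vector $\bs q$. Therefore, on any grid and for any sample,
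\[
\mathcal H(\bt)\le\mathcal H(\bts)\quad\Longrightarrow\quad\sum_{j\le L+1}b(\pi_j,\pi_j(\bt))\le C\|\bz\|^{\min(\beta,1)} .
\tag{A.5}
\]
On our event, the term $j=L+1$ shows that such a $\bt$ lies in $\mathcal U'$.

Up to an additive constant, $\mathcal H$ equals
\[
\mathcal H_1(\bt)=b(\widehat p_{L+1},e^{-\theta_2})+\sum_{j\le L}b(\pi_j,\pi_j(\bt))-\Lambda(\bt).
\]
We bound the three terms on $\mathcal U'$. The first is at least $c(|x_2|-C\ve)_+^2$. For $m<j\le L$, the function $\pi_j(\bt)/\Delta_j=(\theta_2-\theta_1)e^{\ell_j}$ has derivative at most $-e^{\ell_j}\le-c$ in $\theta_1$ and a bounded derivative in $\theta_2$. So the second term is at least $c(h/\kappa)(|x_1|-C|x_2|)_+^2$.

For the third term, $\partial_1\Lambda(\bts)=(h/\sqrt k)\sum_jz_jf_1(j)$. Use Taylor's formula on $\mathcal U$, and $|\Lambda|\le h\ve\le Ch\ve\|\bx\|^2$ on $\mathcal U'\setminus\mathcal U$. This gives
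\[
|\Lambda(\bt)|\le Ch\ve\big(|x_1|/\sqrt k+|x_2|+x_1^2\big).
\]
At $\widetilde{\bt}=(\theta_1^\ast,-\log\widehat p_{L+1})^\top$ the first term of $\mathcal H_1$ vanishes, so $\mathcal H_1(\widetilde{\bt})\le Ch\ve^2$. Divide by $h\le1$ and use $\kappa\ge1$. Every $\bt\in\mathcal U'$ with $\mathcal H(\bt)\le\mathcal H(\widetilde{\bt})$ then satisfies
\[
x_2^2+x_1^2/\kappa\le C\ve\big(\ve+|x_1|/\sqrt k+|x_2|+x_1^2\big).
\]
As $\kappa\ve\le c$, the last term is absorbed by the left side. Writing $a^2$ for the left side, we get $a^2\le C\ve^2+C\ve a\sqrt{\kappa/k}$, so $a\le C\ve\sqrt{\kappa/k}$. Hence $\sqrt k\|\bx\|\le\sqrt{k\kappa}\,a\le C\kappa\ve$.

Thus the nonempty set where $\mathcal H\le\min\{\mathcal H(\bts),\mathcal H(\widetilde{\bt})\}$ lies in a closed disc interior to $\mathcal U$. This proves existence and the first bound in (A.4). For $\beta=0$, apply the same estimates on $\mathcal U$. They confine the sublevel set within $\mathcal U$ to such a disc, and the whole sublevel set is convex because each $\log\pi_j$ is concave.

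We now expand the estimating equation at a minimiser:
\[
\bs0=\sum_jz_j\nabla\phi_j(\bt)-\sum_j\{\pi_j(\bt)-\pi_j\}\nabla\phi_j(\bt)=\bs A(\bs L_\beta\bz-\bx)+\bs r .
\]
The first sum differs from $\bs A\bs L_\beta\bz$ by $O(h\ve\|\bx\|)$ in its first component and by $O(\ve\|\bx\|)$ in its second. The $j$th term of the second sum is $\pi_j^{1+\beta}\{\bs s_j^\top\bx+O(\|\bx\|^2)\}\{\bs s_j+O(\|\bx\|)\}$, and its first component is exactly zero for $j=L+1$. By (A.2),
\[
|r_1|\le Ch\|\bx\|\big(\ve+\|\bx\|/\sqrt k+|x_2|+\|\bx\|^2\big),\qquad|r_2|\le C\|\bx\|(\ve+\|\bx\|).
\]
Put $\bar{\bx}=\bs P_1^{-1}\bx$. Since $\|\bx\|\le C\sqrt k\|\bar{\bx}\|$ and $\sqrt k\|\bx\|\le1$,
\[
\|\bar{\bx}-\bs P_1^{-1}\bs L_\beta\bz\|=\|\bar{\bs A}^{-1}\bs P_2\bs r\|\le C\sqrt k\|\bx\|(\ve+\|\bar{\bx}\|).
\]
Here $\|\bs P_1^{-1}\bs L_\beta\bz\|=\|\bar{\bs A}^{-1}\sum_jz_j\bs f(j)\|\le C\ve$ and $\sqrt k\|\bx\|$ is small, so $\|\bar{\bx}\|\le C\ve$. Substituting this and multiplying by $\bs P_1$ gives $\|\bx-\bs L_\beta\bz\|\le Ck\ve\|\bx\|$. The last two bounds of (A.4) follow. $\square$

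\emph{The linearised statistic.} Let $\bX^0(j)=L^{-1/2}\bs W^{1/2}\bs C(\bs e_j-\bs\pi)$ and $\dot{\bs F}=L^{-1/2}\bs W^{1/2}\bs C\bs J$, with first column $\dot{\bs F}_1$. Then $\E_0\|\bX^0\|^2+\|\dot{\bs F}\|\le C$. Define
\[
\bX=\frac{\bX^0-\dot{\bs F}\bs\psi}{\sqrt V},\qquad
\bS=\sqrt n\sum_jz_j\bX(j),\qquad\bY=\sum_j(\bZ)_j\bX(j),\qquad\bs\mu=\sum_jd_j\bX(j).
\]
Then $LV\|\bY+\bs\mu\|^2$ has distribution function $G_{\bs d}$. Each coordinate satisfies $\E_0X_i^2\le C/L$ and, by (B1), $\mu_i^2\le C/L$.

A subscript $\bt$ denotes the same objects at $\bt$, with $V$, $\bs P_1$ and $\bs P_2$ unchanged. We realise all the Gaussian vectors as $\bZ_{\bt}=\sum_j\sqrt{\pi_j(\bt)}\,U_j(\bs e_j-\bs\pi(\bt))$, with standard normal $U_j$ independent of each other and of the data. We write $\|\cdot\|_{L^2}$ for the root mean square norm.

\textbf{Lemma 2.} \emph{(i) If $\kappa\ve\le c$, then $\big|\sqrt{T_{w,\beta}/(LV)}-\|\bS\|\big|\le C\kappa\ve(\sqrt n\,\ve+\|\bS\|)$. (ii) If $\sqrt k\|\bx\|\le c$, then}
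\[
\|\bY_{\bt}-\bY\|_{L^2}+V^{-1/2}\|\bs L_\beta(\bt)\bZ_{\bt}-\bs L_\beta\bZ\|_{L^2}\le Ck\|\bx\|/\sqrt V .
\]
\emph{At $\bt=\bth_\beta$, on the event $\kappa\ve\le c$, the right side is at most $C\kappa\ve$.}

\emph{Proof.} (i) At the estimator, $\widehat F_i-F_{\bt}(t_i)$ is the $i$th coordinate of $\bs C\bs M_\beta\bz-\bs C\bs J(\bx-\bs L_\beta\bz)$ plus $O(t_i\|\bx\|^2)$. Apply (A.4), $V\le C\kappa$ and $w_i(\bt)/w_i=1+O(\|\bx\|)$.

(ii) By (A.2), $|A_{11}(\bt)-g|\le Ch(\|\bx\|/\sqrt k+\|\bx\|^2)$. The entries $A_{12}$ and $A_{22}$ change by $O(h\|\bx\|)$ and $O(\|\bx\|)$. Hence $\|\bar{\bs A}_{\bt}-\bar{\bs A}\|\le C\sqrt k\|\bx\|$. Similarly $\|\bs f_{\bt}(j)-\bs f(j)\|\le C\sqrt k\|\bx\|$ for all $j$. With (A.3) this gives $(\E_0\|\bs\psi_{\bt}-\bs\psi\|^2)^{1/2}\le Ck\|\bx\|$. The changes in $\bX^0$, $\dot{\bs F}$ and the factors $\sqrt{\pi_j}$ contribute $O(\|\bx\|)$, which is covered because $\sqrt V\le Ck$. The last claim follows from (A.4). $\square$

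\textbf{Lemma 3.} \emph{Let the grid be $r$-spread, with $r\ge3$ fixed. (i) $\|\dot{\bs F}_1\|\ge c$, $\lambda_{r-2}\ge cL$ and $\lambda_1\ge cLV$. (ii) $\Prob(\|\bY+\by\|^2\in I)\le C|I|^{1/2}$ for every vector $\by$ and interval $I$. (iii) If a distribution function is uniformly within $t\le c_\alpha$ of that of $\|\bY\|^2$, their $1-\alpha$ quantiles differ by at most $C_\alpha t$.}

\emph{Proof.} (i) Let $I_1<\cdots<I_r$ be the intervals, with $n_l\ge\varrho L$ inspection times in $I_l$. On them $w_i\asymp1$. Since $I_2\subset[\varrho,2-\varrho]$ and $\partial_1F_{\bt}(t)=e^{-u}\min(t,2-t)$, we have $\|\dot{\bs F}_1\|\ge c$.

For $\bs a\in\mathbb R^r$ let $y_i=a_l\sqrt{L/w_i}/n_l$ if $t_i\in I_l$, and $y_i=0$ otherwise. Then $\|\by\|\asymp\|\bs a\|$. Up to an additive constant, $\by^\top\bX^0$ is zero for a survivor and equals $a_l+\cdots+a_r$ for a lifetime in the gap before $I_l$. Each of these events has probability at least $c$, so $\E_0(\by^\top\bX^0)^2\ge c\|\by\|^2$. The vectors $\by$ with $\by^\top\dot{\bs F}=\bs0$ form a space of dimension at least $r-2$, on which $\sqrt V\by^\top\bX=\by^\top\bX^0$. The min-max principle gives $\lambda_{r-2}\ge cL$.

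Projecting $\sqrt V\bX$ on $\dot{\bs F}_1$ and using (A.3) gives $\sqrt{\lambda_1/L}\ge c\sqrt V-C$. Together with $\lambda_1\ge cL$, this proves the last bound.

(ii) Condition on all principal components of $\bY$ but the first. The first has bounded density by (i), and it must fall in a set of length at most $2|I|^{1/2}$.

(iii) The distribution function $G$ of $\|\bY\|^2$ is continuous by (ii). It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Markov's inequality gives $G(C_\alpha)\ge1-\alpha/4$. By concavity, the slope of $\log G$, and hence that of $G$, is at least $c_\alpha$ wherever $(1-\alpha)/2\le G\le1-\alpha/2$. $\square$

Given $K_n\to\infty$, a prime denotes deletion of the coordinates $i$ with $nt_i\le K_n$. If $w$ is bounded near $0$, nothing is deleted.

\textbf{Lemma 4.} \emph{Assume (B1), and (B3) for each $\beta$ in a finite set. For every smooth $\varphi$ with compact support,}
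\[
\E\varphi\Big(\big(\|\bS'_\beta\|^2,V_\beta^{-1/2}\bs\xi_\beta\big)_\beta\Big)
-\E\varphi\Big(\big(\|\bY'_\beta+\bs\mu'_\beta\|^2,V_\beta^{-1/2}\bs L_\beta(\bZ+\bs d)\big)_\beta\Big)\ton0 .
\]

\emph{Proof.} Stack the vectors $(\bX'_\beta,V_\beta^{-1/2}\bs\psi_\beta)$ into $\bs\chi$. Then $\E_0\bs\chi=\bs0$ and $\E_0\|\bs\chi\|^2\le C$. By (A.3), $a_n=n^{-1/2}\max_j\|\bs\chi(j)\|\le C(\max_\beta\kappa_\beta/\sqrt n+K_n^{-1/2})\to0$.

The vector $n^{-1/2}\sum_l\bs\chi(j_l)$ and its Gaussian counterpart have the same bounded mean $\sum_jd_j\bs\chi(j)$. By (B1), their covariance matrices differ in trace norm by at most
\[
n^{-1/2}\sum_j|d_j|\,\|\bs\chi(j)\|^2+C/n\le Cn^{-1/2}(\E_0\|\bs\chi\|^4)^{1/2}+C/n,
\tag{A.6}
\]
which is $O(a_n+1/n)$. As a function of the stacked vector, the test function has second and third derivatives bounded in operator norm, whatever the dimension. Lindeberg's replacement of the summands by Gaussian ones with the same mean and covariance therefore costs $O(n^{-1/2}\E\|\bs\chi\|^3)=O(a_n)$. Interpolating between the two covariance matrices costs at most a constant times (A.6). $\square$

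\emph{Proof of Theorem 1 and Corollary 1.} By Lemma 1 and (B3), $\sqrt n\,\ve=O_P(1)$ and $\kappa\ve=o_P(1)$. By (A.1), $\|\bS\|=O_P(1)$. So Lemma 2(i) gives $T_{w,\beta}/(LV)-\|\bS\|^2=o_P(1)$.

By (B4), choose $K_n\to\infty$ so that the fraction of deleted coordinates tends to zero. These coordinates contribute $o_P(1)$ to $\|\bY+\bs\mu\|^2$ and, using (A.1), to $\|\bS\|^2$. By Lemma 4, along any subsequence on which the tight sequence $\|\bY+\bs\mu\|^2$ converges in law, $T_{w,\beta}/(LV)$ has the same limit. That limit is continuous by Lemma 3(ii), so the distribution functions converge uniformly. Hence $\rho_n\to0$.

By Lemmas 2(ii) and 3(ii), the conditional distribution function of $\|\bY_{\bth}\|^2$ given the data is uniformly within $o_P(1)$ of that of $\|\bY\|^2$. Lemma 3(iii) gives $(\widehat q_{1-\alpha}-q_{1-\alpha})/(LV)=o_P(1)$. The corollary follows from the theorem and Lemma 3(ii). $\square$

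\emph{Proof of Theorem 2.} We use the following result of Zalesskii, Sazonov and Ulyanov (1991). Let $\bs\chi_l$ be independent copies of a centred vector in a separable Hilbert space, whose covariance has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and trace $\sigma^2$. Let $\bs U$ be centred Gaussian with the covariance of $\bs\chi_1/\sigma$. For an absolute constant $C_0$, all $\bs a$ and all $y\ge0$,
\[
\Big|\Prob\Big(\Big\|\frac1{\sigma\sqrt n}\sum_{l\le n}\bs\chi_l-\bs a\Big\|<y\Big)-\Prob(\|\bs U-\bs a\|<y)\Big|
\le C_0\frac{\sigma^3\E\|\bs\chi_1\|^3(1+\|\bs a\|^3)}{\sigma_1\cdots\sigma_6\sqrt n}.
\tag{A.7}
\]
Put $\omega=\kappa/\sqrt n$. We may assume that $\omega$ is small, and by hypothesis $V\le C$.

We first bound the moments. If $w$ is bounded near $0$, then $\bX^0$ is bounded. Otherwise $\bX^0(L+1)$ is bounded and, for $j\le L$,
\[
\|\bX^0(j)\|^2\le C+\frac CL\sum_{i\ge j}\frac1{\max(t_j,\varrho i/L)}\le C\{1+\log(2/t_j)\}.
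\]
Since $F_{\bts}(t)\le Ct$, all null moments of $\|\bX^0\|$ are bounded. By (A.3), $\E_0\|\bX\|^q\le C_q\kappa^{q-2}$ for $q\ge2$. Hence $\E\|\bX\|^3\le\E_0\|\bX\|^3+Cn^{-1/2}(\E_0\|\bX\|^6)^{1/2}\le C\kappa$. Rosenthal's inequality and (A.1) give $\E\|\bS\|^3\le C$.

Next we compare Gaussian laws. By Lemma 3(i), the covariance $\bs\Omega$ of $\bY$ has six eigenvalues at least $c$. Let $\widetilde{\bs\Omega}$ be a covariance matrix within $a\le c/2$ of $\bs\Omega$ in trace norm. The characteristic function of $\|\bY+\bs\mu\|^2$ is
\[
\det(\bs I-2\mathrm it\bs\Omega)^{-1/2}\exp\{\mathrm it\bs\mu^\top(\bs I-2\mathrm it\bs\Omega)^{-1}\bs\mu\}.
\]
Along the segment from $\bs\Omega$ to $\widetilde{\bs\Omega}$, its modulus is at most $C(1+|t|)^{-3}$, and its logarithmic derivative is at most $(|t|+2t^2\|\bs\mu\|^2)a$ in modulus. By Fourier inversion, the distribution function changes by at most $Ca$. (Götze et al., 2019, give general comparisons of this kind.)

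By (A.6), the covariance of $\bS$ is within $C\omega$ of $\bs\Omega$. The comparison and (A.7) yield
\[
\sup_y\big|\Prob(\|\bS\|^2\le y)-\Prob(\|\bY+\bs\mu\|^2\le y)\big|\le C\omega .
\tag{A.8}
\]
Let $R=\sqrt n\,\ve+\|\bS\|\ge1$. Then $\Prob(\omega R>c)\le C\omega$. On the complementary event, Lemma 2(ii) shows that the covariance of $\bY_{\bth}$ is within $C\omega R$ of $\bs\Omega$ in trace norm. The comparison with $\bs\mu=\bs0$, Lemma 3(iii) and Lemma 2(i) then give
\[
|T_{w,\beta}/(LV)-\|\bS\|^2|\le C\omega R^3,\qquad|\widehat q_{1-\alpha}-q_{1-\alpha}|/(LV)\le C_\alpha\omega R,
\]
where for the second bound $c$ depends on $\alpha$. In view of (A.8), it remains to show that for each $K\ge1$
\[
\sup_y\Prob\big(\big|\|\bS\|^2-y\big|\le K\omega R^3\big)\le CK\omega .
\tag{A.9}
\]
This is a concentration inequality with a random width, in the spirit of Chen and Shao (2007). Split the devices into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\bS_1,\bS_2$ and $R_1,R_2$ be obtained by restricting the sum defining $\bz$ to each group. Then $\bS=\bS_1+\bS_2$, $R\le R_1+R_2$ and $\E R_i^3\le C$.

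If a Gaussian vector has two covariance eigenvalues at least $c$, its squared norm has density at most $C$, whatever its mean. To see this, condition on the other principal components and use the area of an annulus. Thus (A.7) gives
\[
\Prob(\|\bS_1+\by\|^2\in I)\le C\{|I|+\omega(1+\|\by\|^3)\}
\]
for all $\by$ and all intervals $I$. If $R_2\ge R_1$, the event in (A.9) implies $|\|\bS_1+\bS_2\|^2-y|\le8K\omega R_2^3$. Given the second group, this has probability at most $CK\omega R_2^3$, because $\|\bS_2\|\le R_2$. Taking expectations, and then exchanging the groups, proves (A.9). $\square$

\emph{Proof of Theorem 3 and Corollary 2.} The function $te^{-\theta_1^\ast t}$ has its maximum at $1/\theta_1^\ast<1$, so it takes equal values at some $0<t'<t''<1$. Let $I=(t',t'']$. Its probability $\pi_I(\theta_1)=e^{-\theta_1t'}-e^{-\theta_1t''}$ increases up to $\theta_1^\ast$ and then decreases, and $a=-\pi_I''(\theta_1^\ast)>0$. Take $I$ as one cell, and divide the rest of each stage into short cells of length $\asymp1/L$.

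The spacing conditions of Theorem 2 hold. The score of $I$ vanishes at $\bts$, so $g\asymp L^{-\beta}=O(n^{-1/2})$, $A_{12}=O(g)$ and $\pi_j^\beta s_{j1}=O(g)$ for all $j$. Hence $\bs\psi$ and $v_\beta$ are bounded. In particular, $Q_\beta(\bZ;\bts)/L$ is tight.

By (A.5), applied to $I$ and to the survivors, a minimiser exists with probability tending to one, and $\bx=\bth_\beta-\bts=o_P(1)$. Let $\mathcal H_s$ be the part of $\mathcal H$ from the short cells. The Sobolev argument of Lemma 1, with $g$ in place of $h$, gives $\nabla\mathcal H_s(\bts)=O_P(gn^{-1/2})$ and, uniformly on $\mathcal U$,
\[
\nabla^2\mathcal H_s(\bt)=O_P(g),\qquad\partial_1^2\mathcal H_s(\bt)=g\{1+O_P(\|\bt-\bts\|+n^{-1/2})\}.
\]
The equation $\partial_2\mathcal H=0$ does not involve $I$, and it gives $x_2=O_P(n^{-1/2})$.

Put $\varsigma^2=\pi_I(1-\pi_I)$ and
\[
\zeta=-\frac{\sqrt n\,z_I}{\varsigma},\qquad y=\frac{\sqrt n\,ax_1^2}{2\varsigma},\qquad\gamma=\frac{\sqrt n\,g\,\pi_I^{1-\beta}}{a\varsigma},\qquad\bar\gamma=\limsup\gamma .
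\]
Then $\zeta$ is asymptotically standard normal, $\gamma\asymp\sqrt n/L^\beta$, and $\sqrt n\{\widehat p_I-\pi_I(\widehat\theta_1)\}/\varsigma=-\zeta+y(1+o_P(1))$. The cell $I$ contributes $-(\widehat p_I-\pi_I)\pi_I^{\beta-1}\pi_I'$, evaluated at $\theta_1$, to $\partial_1\mathcal H$. After multiplication by $\gamma/g$, the second-order condition $\partial_1^2\mathcal H(\bth_\beta)\ge0$ reads
\[
3y(1+o_P(1))-\zeta+\gamma\ge o_P(1).
\]
Fix $t>0$ and work from now on within the event $\zeta>\gamma+t$. With exceptions of vanishing probability, $y\ge t/4$, so $|x_1|$ is at least of order $n^{-1/4}$. Dividing $\partial_1\mathcal H(\bth_\beta)=0$ by $gx_1/\gamma$ gives $y=\zeta-\gamma+o_P(1)$. Consequently
\[
T_{w,\beta}/L=nx_1^2\|\dot{\bs F}_1\|^2(1+o_P(1)),
\]
which is of order $\sqrt n$. The event has probability bounded away from zero, so $\liminf\rho_n>0$.

We now compute the critical value on the same event. At $\bth_\beta$,
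\[
A_{11}=\pi_I^{\beta-1}a\varsigma n^{-1/2}(2y+\gamma)(1+o_P(1)),\qquad A_{12}=O(g),\qquad A_{22}\asymp1 .
\]
At this point the first component of $\bs A\bs\psi(j)$ is $\pi_I^{\beta-1}\pi_I'(1_{\{j=I\}}-\pi_I)+O(g)$, and the second is bounded. So $\psi_2$ is bounded, while $\psi_1$ has standard deviation $\sqrt n|x_1|(2y+\gamma)^{-1}(1+o_P(1))$, which diverges. The fitted Gaussian vector is thus dominated by its component along $\dot{\bs F}_1$, and
\[
\frac{\widehat q_{1-\alpha}}L=z_{\alpha/2}^2\frac{nx_1^2\|\dot{\bs F}_1\|^2}{(2y+\gamma)^2}(1+o_P(1)),\qquad
\frac{T_{w,\beta}}{\widehat q_{1-\alpha}}=\frac{(2\zeta-\gamma)^2}{z_{\alpha/2}^2}+o_P(1).
\]
Letting $t\downarrow0$ proves (2).

In Corollary 2, sufficiency follows from (1) and Theorem 1. For necessity use the grids above, which satisfy (B2) and (B4), and pass to a subsequence on which $L^\beta/\sqrt n$ is bounded away from zero. $\square$

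\emph{Proof of Proposition 2.} Sufficiency is Theorem 1. Suppose that (B4) fails. Along a subsequence, the empirical distribution of $nt_1,\ldots,nt_L$ converges weakly on $[0,\infty]$ to a law $\tau$ with $\tau([0,\infty))>0$. We still have $T_{w,\beta}/(LV)-\|\bS\|^2=o_P(1)$, and $V\le C$. The coordinates of $\dot{\bs F}\bs\xi_\beta$ with $t_i=o(1)$ contribute $o_P(1)$ to $\bS$. Constants may now depend on $\tau$.

Suppose first that $\tau((0,\infty))>0$. Then a fixed fraction of the inspection times lies in some interval $[c/n,C/n]$. For a large fixed integer $l$, the occurrence of at least $l$ failures before $c/n$ forces $\|\bS\|^2\ge c'l^2-o_P(1)$. By the Poisson limit, this event has limiting probability at least $e^{-Cl\log l}$. On the other hand, $\Prob(\|\bY\|^2>y)\le Ce^{-cy}$, because $\E\|\bY\|^2\le C$. For large $l$ these bounds are incompatible with $\rho_n\to0$.

Otherwise $\tau$ is concentrated on $\{0,\infty\}$ and $\tau(\{0\})>0$. Choose $K_n\to\infty$ so slowly that the fractions of the $nt_i$ in $(0,1/K_n]$ and in $(1/K_n,K_n]$ tend to $\tau(\{0\})$ and $0$. With probability tending to one no device fails before $1/(nK_n)$, so $\|\bS\|^2-\|\bS'\|^2=o_P(1)$. By Lemma 4, $T_{w,\beta}/(LV)$ has the same subsequential limits as $\|\bY'\|^2$. But $\E Y_i^2=(1+o(1))/(LV)$ uniformly for $nt_i\le1/K_n$, so $\E\|\bY\|^2-\E\|\bY'\|^2\ge c$ eventually. Both squared norms are uniformly integrable, so their limit laws differ and $\rho_n\not\to0$. $\square$

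\emph{Proof of Proposition 3.} Take $I=(1,1+l]$, $l<1/2$, as one cell, and divide the rest into cells with lengths in $[\Delta/2,\Delta]$. Fix $l$ and $\beta>0$. The short cells contribute $O(\Delta^\beta)$ to $\bs A_\beta$ and to $\bs A_\beta\bs\psi_\beta$. So, as $\Delta\to0$, $\bs\psi_\beta$ converges uniformly to the solution of
\[
\nabla\pi_I^\top\bs\psi(j)=1_{\{j=I\}}-\pi_I,\qquad\nabla\pi_{L+1}^\top\bs\psi(j)=1_{\{j=L+1\}}-\pi_{L+1}.
\]
The solution does not depend on $\beta$. Since $-\partial_1\pi_I\asymp l$ and $\partial_2\pi_I=O(l)$, it has $\psi_2=O(1)$ and $\psi_1=(1_{\{j=I\}}-\pi_I)/\partial_1\pi_I+O(1)$.

Now let $l\to0$, with $\Delta\to0$ fast enough. These grids satisfy (B2). Let $\zeta=-(\bZ)_I/\sqrt{\pi_I(1-\pi_I)}$, a standard normal variable. For all positive $\beta\in\mathcal B$ and a common $a\asymp l^{-1/2}$,
\[
\bs L_\beta\bZ=a\zeta(1,0)^\top+O(1)\quad\text{in }L^2,
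\]
whereas $\bs L_0\bZ=O(1)$ in $L^2$ by (A.3). By Lemma 3(i), for positive $\beta$ the ratio of $Q_\beta(\bZ;\bts)$ to its $1-\alpha$ quantile is $\zeta^2/z_{\alpha/2}^2+o_P(1)$.

Divide the Gaussian version of (3) by $a^2\|\dot{\bs\eta}(1,0)^\top\|^2$. Up to $o_P(1)$, from a positive pilot it equals $1$ at positive $\beta$ and $\zeta^2$ at $0$. From the pilot $0$ it equals $1+\zeta^2$ at positive $\beta$ and $0$ at $0$. Consider two disjoint events:
\begin{itemize}
\item $\mathcal O_1$: from every positive pilot, the criterion is strictly larger at $0$ than at the pilot, and the $p$-values of all positive $\beta$ are below $\alpha$;
\item $\mathcal O_2$: from every pilot, $0$ is the unique minimiser, and its $p$-value is below $\alpha$.
\end{itemize}
Since $z_{\alpha/2}\ge1$, the Gaussian probability of $\mathcal O_1$ tends to $\Prob(|\zeta|>z_{\alpha/2})=\alpha$.

For $\beta=0$ the vector $\bX(I)$ is bounded, so $\|\E(\zeta\bY)\|=\sqrt{\pi_I/(1-\pi_I)}\,\|\bX(I)\|\to0$. The vector $\bY-\zeta\E(\zeta\bY)$ is independent of $\zeta$. By Lemma 3(ii), the Gaussian probability of $\mathcal O_2$ therefore tends to $\alpha\Prob(|\zeta|<1)$. The two limits add up to $2\Phi(1)\alpha$.

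Fix a grid for which the sum of the two probabilities exceeds $2\Phi(1)\alpha-\epsilon$. As $n\to\infty$, the sample criteria and $p$-values converge jointly in law to the Gaussian ones, by Proposition 1, Lemma 2 and the central limit theorem. Both events are open conditions on these quantities, and both imply $\widehat\Pi<\alpha$. The portmanteau theorem completes the proof. $\square$

\emph{Proof of Theorem 4.} All the $V_\beta$ are bounded by (A.3). It suffices to argue along a subsequence on which $\bts$, the $V_\beta$, the laws of the $\|\bY_\beta\|^2$ and the joint law of $(\|\bY_\beta+\bs\mu_\beta\|^2,\bs L_\beta(\bZ+\bs d))_\beta$ all converge. The limiting distribution functions of the $\|\bY_\beta\|^2$ are continuous by Lemma 3(ii). Using Proposition 1 and Lemmas 2 and 4 as in the proof of Theorem 1, the arrays
\[
\big(\widehat\Pi_\beta,\ \sqrt n\{\bs\eta(\bth_\beta)-\bs\eta(\bts)\},\ v_\beta(\bth_\beta)\big)_\beta
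\quad\text{and}\quad
\big(\Pi_\beta(\bZ+\bs d;\bts),\ \dot{\bs\eta}\bs L_\beta(\bZ+\bs d),\ v_\beta\big)_\beta
\]
have a common limit in law, say $(\Pi_\beta^\circ,\by_\beta^\circ,v_\beta^\circ)_\beta$.

The variable $\Pi_\beta(\bZ;\bts)$ is uniform, and the likelihood ratio of $\bZ+\bs d$ to $\bZ$ has second moment at most $e^{1/\varrho}$. So $\Prob(\Pi_\beta^\circ\in I)\le C|I|^{1/2}$ for open intervals $I$. Hence any selection among the $\Pi_\beta^\circ$ has a continuous law.

(i) By (B1), the mean of every linear functional of $\bZ+\bs d$ is at most $\varrho^{-1/2}$ times its standard deviation in absolute value. The Gaussian vector $(\by_\beta^\circ)_\beta$ inherits this property, so it has a density on a linear subspace through the origin. For a given pilot, the difference between the values of (3) at $\beta\ne\beta'$ is a polynomial on that subspace. It equals $v_\beta^\circ-v_{\beta'}^\circ\ne0$ at the origin, so it vanishes with probability zero. The selection rule is therefore locally constant at almost every value of the limit array. The continuous mapping theorem gives the first claim, with uniformity because the limit is continuous.

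Now let $\bs d=\bs0$, and let $\Upsilon^\circ$ be the distribution function of this limit. By Lemma 2(ii), the Gaussian array at any deterministic $\bt_n$ with $\bt_n-\bts\to\bs0$ has the same limit. Hence $\Upsilon_{\bt_n}\to\Upsilon^\circ$ uniformly. Since $\bth_0-\bts=o_P(1)$, we get $\sup|\Upsilon_{\bth_0}-\Upsilon^\circ|=o_P(1)$. Thus $\Upsilon_{\bth_0}(\widehat\Pi)$ is asymptotically uniform.

(ii) The minimum is a continuous function of the array, so the last argument shows, with no condition on the $v_\beta$, that $\Upsilon^{\min}_{\bth_0}(\min_\beta\widehat\Pi_\beta)$ is asymptotically uniform. Finally, $\widehat\Pi_{\widetilde\beta}\ge\min_\beta\widehat\Pi_\beta$. $\square$

\end{document}
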